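# A Short Proof of Stein Point Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein Points approximate a distribution $P$ by a sequence of points, each chosen to reduce a kernel Stein discrepancy. The convergence theorem of Chen et al. (2018) allows the kernel to be unbounded and each search to be both truncated and inexact. This paper proves that theorem, in the same generality, with one expectation bound and one induction. The idea is to compare the selected point with a draw from $P$ that is moved to a fixed point whenever it misses the search set. The argument also improves the constant and removes the logarithm from the greedy rate. Separately, we give a short proof that the associated discrepancies control weak convergence.

## 1 Introduction

Let $P$ be a distribution on a space $X$. A recurring problem in Bayesian computation is to find points $x_1,x_2,\dots$ for which
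$$\frac1n\sum_{i=1}^n h(x_i)\;\to\;\int h\,\mathrm dP$$
over a large class of test functions $h$. Chen et al. (2018) proposed to select these *Stein Points* by greedy or herding minimisation of a kernel Stein discrepancy (KSD). Their main theorem (their Theorems 1 and 2, unified in their Theorem 5) shows that the KSD is then $O(\sqrt{\log(n)/n})$.

For bounded kernels, results of this kind go back to Maurey (see Pisier, 1981), Jones (1992) and Barron (1993), and rest on the fact that a minimum is at most an average. Stein kernels are typically unbounded, and the search is restricted to a set on which $P$ need not be concentrated, so one cannot simply average over $P$.

Chen et al. (2018) overcome this by taking a minimum-norm element of the convex hull of the admissible features and comparing it with a truncated mean embedding. They bound that embedding through a size-biased random variable and a characterisation of sub-exponential laws. They then unroll a multiplicative recursion, whose products are bounded by an integral. The extension of Chen et al. (2019) also works with truncated mean embeddings. Riabiz et al. (2022), Teymur et al. (2021) and Pronzato (2023) analyse finite candidate sets instead. Recent accounts quote the original rate (e.g. Gao & Arias-Castro, 2026), and we know of no earlier proof that avoids this apparatus.

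**Our Contribution.**

- The main theorem is proved using only the reproducing property and Cauchy–Schwarz. We keep the truncation sets of Chen et al. and the classical averaging principle. What changes is the random point that is averaged over, together with the observation that a tail probability of order $1/j$ lets an induction close directly.
- The same proof replaces the factor $e^{\pi/2}$ by $\sqrt2$ and gives the rate $O(n^{-1/2})$ for the truncated greedy algorithm.
- Independently of the main theorem, the two kernels introduced by Chen et al. are shown to control weak convergence by one common argument. For the second kernel the original hypothesis needs a correction, as we show by example.

**Outline.** Section 2 fixes notation and Section 3 recalls the algorithms. The results are stated in Section 4 and discussed in Section 5. All proofs are in the Supplement, where Section A.1 contains the whole proof of the main theorem.

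## 2 Background

### 2.1 Discrepancy Measures

Let $k_0$ be a measurable reproducing kernel on $X$, with reproducing kernel Hilbert space (RKHS) $\mathcal K_0$ and norm $\|\cdot\|$. Throughout, $Z\sim P$ and
$$v(x):=k_0(x,x),\qquad \kappa:=\mathbb E[v(Z)].$$
We write $k_{0,P}=0$ to mean that $\mathbb E[k_0(x,Z)]=0$ for every $x$. In that case the discrepancy of a point set is
$$D_{\mathcal K_0,P}(\{x_i\}_{i=1}^n)=\frac{\|g_n\|}{n},\qquad g_j:=\sum_{i=1}^j k_0(x_i,\cdot),\qquad g_0:=0 .$$
The condition $k_{0,P}=0$ and the reproducing property give
$$\mathbb E[g_j(Z)]=0,\qquad |g_j(x)|\le\|g_j\|\sqrt{v(x)},\tag{1}$$
$$\|g_j\|^2=\|g_{j-1}\|^2+v(x_j)+2g_{j-1}(x_j).\tag{2}$$
The main theorem needs no further background.

### 2.2 Kernel Stein Discrepancy

Suppose that $P$ has a positive $C^1$ density $p$ on $\mathbb R^d$, with score $b:=\nabla\log p$. The Langevin Stein operator is $\mathcal T_Pf:=\langle b,f\rangle+\nabla\cdot f$. A base kernel $k$ gives rise to the Stein kernel
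$$k_0(x,x')=\sum_{i=1}^d\big(b_i(x)+\partial_{x_i}\big)\big(b_i(x')+\partial_{x_i'}\big)k(x,x');\tag{3}$$
see Gorham & Mackey (2017). The KSD of a distribution $\mu$ with $k_0\in L^1(\mu\times\mu)$ is $D_{\mathcal K_0,P}(\mu):=(\iint k_0\,\mathrm d\mu\,\mathrm d\mu)^{1/2}$.

## 3 Methods

At step $j$ each algorithm searches, with tolerance $\delta\ge0$, over a set
$$B_j:=\{x\in X: v(x)\le R_j^2\},\qquad R_j\in[0,\infty].$$
The original statements take minima over these sets, so we too take them to be non-empty. We use infima, which need not be attained.

### 3.1 Greedy Algorithm

The greedy algorithm selects any $x_j$ with
$$\frac{v(x_j)}2+g_{j-1}(x_j)\le\frac\delta2+\inf_{x\in B_j}\Big\{\frac{v(x)}2+g_{j-1}(x)\Big\}.\tag{G}$$

### 3.2 Herding Algorithm

The herding algorithm selects any $x_j\in B_j$ with
$$g_{j-1}(x_j)\le\frac\delta2+\inf_{x\in B_j}g_{j-1}(x).\tag{H}$$
Since $v(x_j)\le R_j^2$, such a point also satisfies
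$$\frac{v(x_j)}2+g_{j-1}(x_j)\le\frac\delta2+\frac{R_j^2}2+\inf_{x\in B_j}g_{j-1}(x).\tag{U}$$
Condition (U), which does not require $x_j\in B_j$, is the hypothesis of the unified Theorem 5 of Chen et al. (2018).

## 4 Theoretical Results

Section 4.1 contains the main theorem, which says that the algorithms drive the discrepancy to zero. Section 4.2 concerns when a vanishing discrepancy implies weak convergence.

### 4.1 Discrepancy Control

**Definition 1** (Chen et al., 2018). The kernel $k_0$ is *$P$-sub-exponential* if there are $a,\lambda>0$ with $\mathbb P[v(Z)\ge t]\le ae^{-\lambda t}$ for all $t\ge0$.

For such a kernel, set $c_1:=17a^2/\lambda$ and fix any $c_2\in(0,2\lambda]$. These constants depend only on $k_0$ and $P$. The next two results are proved in Section A.1.

**Theorem 1** (Stein Herding Convergence). *Let $k_0$ be $P$-sub-exponential with $k_{0,P}=0$. Suppose that (H), or more generally (U), holds with $2\log(j)/c_2\le R_j^2\le2\log(n)/c_2$ for each $1\le j\le n$. Then*
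$$D_{\mathcal K_0,P}(\{x_i\}_{i=1}^n)\le\sqrt2\,\sqrt{\frac{2\log(n)}{c_2n}+\frac{c_1}n+\frac\delta n}.$$

**Theorem 2** (Stein Greedy Convergence). *Let $k_0$ be $P$-sub-exponential with $k_{0,P}=0$. Suppose that (G) holds with $2\log(j)/c_2\le R_j^2\le\infty$ for each $1\le j\le n$. Then*
$$D_{\mathcal K_0,P}(\{x_i\}_{i=1}^n)\le\sqrt2\,\sqrt{\frac{c_1}n+\frac\delta n}.$$

Under the same hypotheses, Theorems 1, 2 and 5 of Chen et al. (2018) assert the bound
$$e^{\pi/2}\sqrt{\frac{2\log(n)}{c_2n}+\frac{c_1}n+\frac\delta n}$$
for some $c_1,c_2>0$. Since $\sqrt2<e^{\pi/2}$, all three follow.

*Remark:* In this generality the logarithm in Theorem 1 cannot be removed. Take $X=[0,\infty)$, $P=\delta_0$ and $k_0(x,x')=x\,\mathbb I[x=x']$. The distinct points $x_j=R_j^2=2\log(j)/c_2$ satisfy (H) with $\delta=0$, because $g_{j-1}\ge0=g_{j-1}(x_j)$. Their squared discrepancy is $2\log(n!)/(c_2n^2)\sim2\log(n)/(c_2n)$.

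### 4.2 Distributional Convergence Control

Write $|\cdot|$ for the Euclidean norm and $\Rightarrow$ for weak convergence. Let $\mathcal P$ be the set of targets on $\mathbb R^d$ whose score is Lipschitz and distantly dissipative, meaning that $\langle b(x)-b(y),x-y\rangle\le C_0-\eta_0|x-y|^2$ for some $C_0\ge0$ and $\eta_0>0$. Gorham & Mackey (2017, Theorem 8) showed that the inverse multiquadric (IMQ) base kernel controls weak convergence to such targets. Chen et al. (2018, Theorems 3 and 4) considered two further kernels, which we treat together in Section A.2.

**Theorem 3** (Log Inverse Kernel). *Let $P\in\mathcal P$ and $k(x,x')=(\alpha+\log(1+|x-x'|^2))^\beta$, with $\alpha>0$ and $\beta<0$. Then $D_{\mathcal K_0,P}(\mu_m)\to0$ implies $\mu_m\Rightarrow P$.*

**Theorem 4** (IMQ Score Kernel). *Let $P\in\mathcal P$, and suppose that $\log p$ is $C^2$ with everywhere negative definite Hessian. Let $k(x,x')=(c^2+|b(x)-b(x')|^2)^\beta$, with $c>0$ and $\beta\in(-1,0)$. Then $D_{\mathcal K_0,P}(\mu_m)\to0$ implies $\mu_m\Rightarrow P$.*

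*Remark:* The original Theorem 4 assumes only that $\log p$ is strictly concave, although its proof uses a non-singular Hessian. Strict concavity is not enough. The density $p(x)\propto\sqrt{1+x^2}\,e^{-x^2/2}$ on $\mathbb R$ belongs to $\mathcal P$ and has the strictly decreasing score $b(x)=-x^3/(1+x^2)$. For the IMQ score kernel, every term of Eqn. 3 at $x=x'=0$ contains a factor $b(0)=0$ or $b'(0)=0$. Hence $D_{\mathcal K_0,P}(\delta_0)=0$, although $\delta_0\ne P$.

## 5 Conclusion

The classical averaging argument extends to unbounded kernels and truncated searches once the mass outside the search set is moved to a single admissible point. Sub-exponential tails serve only to make $\kappa$ finite and to convert the radii $R_j$ into probabilities. Theorem 5 below is stated directly in terms of these probabilities and needs only $\kappa<\infty$. Since the argument compares each selected point with a random one, it does not explain the rates faster than $n^{-1/2}$ that are sometimes seen in experiments.

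# Supplement

## A Proofs of the Theoretical Results

### A.1 Proofs of Theorems 1 and 2: Herding and Greedy Convergence

Both theorems are special cases of the following bound.

**Theorem 5** (Convergence Under a First Moment). *Suppose that $k_{0,P}=0$ and $\kappa<\infty$, and that for some $a\ge0$ the non-empty sets $B_j$ satisfy $\mathbb P[Z\notin B_j]\le a/j$ for $1\le j\le n$. Assume either that (G) holds at every step, and put $\tau:=\kappa$, or that (U) holds at every step, and put $\tau:=\max_{j\le n}R_j^2$. Then*
$$D_{\mathcal K_0,P}(\{x_i\}_{i=1}^n)\le\frac M{\sqrt n},\qquad M:=\sqrt{\tau+\delta}+4\sqrt{a\kappa}.$$

#### A.1.1 Deduction of Theorems 1 and 2

Definition 1 gives $a\ge1$ on taking $t=0$, and $\kappa\le a/\lambda$ on integrating over $t$. Thus $\kappa+16a\kappa\le c_1$. Since $R_j^2\ge2\log(j)/c_2\ge\log(j)/\lambda$, it also gives $\mathbb P[Z\notin B_j]\le a/j$. So Theorem 5 applies, and
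$$M^2\le2(\tau+\delta+16a\kappa).$$
Substituting $\tau\le2\log(n)/c_2$ yields Theorem 1, and substituting $\tau=\kappa$ yields Theorem 2. ∎

#### A.1.2 Proof of Theorem 5

**Bounding one step.** Fix $j$ and any point $y\in B_j$. Let $Y:=Z$ if $Z\in B_j$, and $Y:=y$ otherwise. Then $Y\in B_j$, and $v(Y)\le v(Z)$ because $B_j$ is a sublevel set of $v$. By Eqn. 1 and Cauchy–Schwarz,
$$\begin{aligned}\mathbb E[g_{j-1}(Y)]&=\mathbb E[g_{j-1}(Y)-g_{j-1}(Z)]\\&\le2\|g_{j-1}\|\,\mathbb E\big[\sqrt{v(Z)}\;\mathbb I[Z\notin B_j]\big]\;\le\;2\|g_{j-1}\|\sqrt{a\kappa/j}.\end{aligned}$$
The infimum in (G) or (U) is at most the expected value of the same expression at $Y$, and $\mathbb E[v(Y)]\le\kappa$. In either case Eqn. 2 therefore gives
$$\|g_j\|^2-\|g_{j-1}\|^2\le\tau+\delta+2\,\mathbb E[g_{j-1}(Y)]\le\tau+\delta+4\sqrt{a\kappa}\,\frac{\|g_{j-1}\|}{\sqrt j}.\tag{4}$$

**Induction.** We claim that $\|g_j\|^2\le jM^2$, which holds for $j=0$. If it holds for $j-1$, then the right side of Eqn. 4 is at most $M\sqrt{\tau+\delta}+4\sqrt{a\kappa}\,M=M^2$, so it holds for $j$. The case $j=n$ is the theorem. ∎

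### A.2 Proofs of Theorems 3 and 4: Convergence Control

This section is independent of Section A.1. Like Gorham & Mackey (2017), we obtain tightness from dissipativity and then identify the limit. We avoid Fourier estimates for the base kernel by writing it as a mixture of Gaussians (Schoenberg, 1938). Schwartz distributions, which appear in the last step, were applied to KSDs by Barp et al. (2024).

**Preliminaries.** Put $u(x):=x$ for Theorem 3 and $u:=-b$ for Theorem 4. In both cases $u$ is a $C^1$ diffeomorphism of $\mathbb R^d$ whose derivative is bounded and positive definite. Indeed, $-b$ is injective by strict concavity, a local diffeomorphism by the Hessian assumption, and proper by dissipativity, hence also surjective. Moreover, there are $C,\eta>0$ with
$$|b|\le C(1+|u|),\qquad\langle b,u\rangle+\nabla\cdot u\le C-\eta|u|^2.\tag{5}$$
For $u=-b$ this is immediate. For $u(x)=x$ it follows from the Lipschitz and dissipativity conditions with $y=0$.

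We may assume that each $\mu_m$ has compact support. To see this, condition $\mu_m$ on a ball. By dominated convergence, if the ball is large enough then the KSD changes by at most $1/m$, and the measure changes by at most $1/m$ in total variation.

**Reduction to Gaussian kernels.** Let $D_t$ be the KSD with base kernel $e^{-t|u(x)-u(x')|^2}$. Apply the identity $A^{-s}=\Gamma(s)^{-1}\int_0^\infty t^{s-1}e^{-At}\,\mathrm dt$ twice for Theorem 3 and once for Theorem 4. This gives $k(x,x')=\int_0^\infty e^{-t|u(x)-u(x')|^2}w(t)\,\mathrm dt$ where, respectively,
$$w(t)=e^{-t}\int_0^\infty\frac{\sigma^{-\beta-1}e^{-\alpha\sigma}}{\Gamma(-\beta)\Gamma(\sigma)}\,t^{\sigma-1}\,\mathrm d\sigma,\qquad w(t)=\frac{t^{-\beta-1}e^{-c^2t}}{\Gamma(-\beta)}.$$
In both cases $\int_0^\infty(1+t)w(t)\,\mathrm dt<\infty$. We may therefore differentiate under the integral and use Fubini's theorem to obtain
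$$D_{\mathcal K_0,P}(\mu_m)^2=\int_0^\infty D_t(\mu_m)^2\,w(t)\,\mathrm dt.$$
On $(0,1)$ the weight $w$ is bounded below by a positive multiple of $t^{s-1}$ for some $s\in(0,1)$. In the first case take $s=\frac12$ and keep only $\sigma\le\frac12$; in the second take $s=-\beta$. Hence
$$I_m:=\int_0^1D_t(\mu_m)^2\,t^{s-1}\,\mathrm dt\to0.\tag{6}$$

Let $\mathcal G_t$ be the RKHS of $e^{-t|z-z'|^2}$, and let $\xi_x\in\mathcal G_t^d$ have components $(b_i(x)+\partial_{x_i})e^{-t|u(x)-\,\cdot\,|^2}$. The reproducing property for values and first derivatives gives $\mathcal T_P(\phi\circ u)(x)=\langle\phi,\xi_x\rangle_{\mathcal G_t^d}$. By Eqn. 3, the norm of $\int\xi_x\,\mathrm d\mu_m(x)$ is $D_t(\mu_m)$. Thus
$$\Big|\int\mathcal T_P(\phi\circ u)\,\mathrm d\mu_m\Big|\le\|\phi\|_{\mathcal G_t^d}\,D_t(\mu_m)\qquad\text{for all }\phi\in\mathcal G_t^d.\tag{7}$$

**Controlling tightness.** Take $\phi(z):=ze^{-t|z|^2}=(2t)^{-1}\nabla_{z'}e^{-t|z-z'|^2}\big|_{z'=0}$, whose norm is $\sqrt{d/(2t)}$. By Eqn. 5,
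$$\mathcal T_P(\phi\circ u)=\big(\langle b,u\rangle+\nabla\cdot u-2t\,u^\top(\nabla u)u\big)e^{-t|u|^2}\le C-\eta|u|^2e^{-t|u|^2}.$$
Eqn. 7 then gives
$$\eta\int|u|^2e^{-t|u|^2}\,\mathrm d\mu_m\le C+\sqrt{d/(2t)}\;D_t(\mu_m).$$
Fix $\theta\in(\frac{1+s}2,1)$, multiply by $t^{\theta-1}$ and integrate over $t\in(0,1)$. On the left keep only $|u|\ge1$ and $t\le|u|^{-2}$, and on the right apply Cauchy–Schwarz:
$$\frac\eta{e\theta}\int_{|u|\ge1}|u|^{2-2\theta}\,\mathrm d\mu_m\le\frac C\theta+\sqrt{\frac{d\,I_m}{2(2\theta-1-s)}}.$$
The right side is bounded in $m$, and $|u(x)|\to\infty$ as $|x|\to\infty$. So $(\mu_m)$ is tight.

**Identifying the limit.** By Prokhorov's theorem, it remains to show that every subsequential weak limit $\mu$ equals $P$. By Eqn. 6, along a further subsequence $D_t(\mu_m)\to0$ for almost every $t\in(0,1)$. Fix one such $t$. With $e_i$ the $i$th coordinate vector, define
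$$L_i(\psi):=\int\mathcal T_P\big((\psi\circ u)e_i\big)\,\mathrm d\mu.$$
The integrand is continuous. By Eqn. 5 and the boundedness of $\nabla u$, it is bounded by a constant times
$$\sup_z\big\{(1+|z|)|\psi(z)|+|\nabla\psi(z)|\big\}.\tag{8}$$
So $L_i$ is a tempered distribution. Passing to the limit in Eqn. 7 shows that it vanishes on every translate of $e^{-t|\cdot|^2}$; that is, $L_i*e^{-t|\cdot|^2}=0$. The Fourier transform of a Gaussian is smooth and has no zeros, so $L_i=0$. By mollification and Eqn. 8, $L_i(\psi)=0$ for every compactly supported $\psi\in C^1$.

Finally, for $h\in C_c^\infty(\mathbb R^d)$ take $\psi=(h/p)\circ u^{-1}$. This yields $\int(\partial_ih)\,p^{-1}\,\mathrm d\mu=0$ for each $i$. The locally finite measure $p^{-1}\mu$ thus has zero distributional gradient, so it is a multiple of Lebesgue measure. Since $\mu$ and $P$ both have mass one, $\mu=P$. ∎
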